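# Generic identification of weighted stochastic block models from networks of fixed size: the asymptotically sharp number of communities

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many latent communities can be recovered from the distribution of a weighted network on a fixed number $n\ge4$ of nodes? When weights take $d+1$ values, the rank condition of Jochmans (2024) accommodates at most $(d+1)^{\lfloor n/2\rfloor-1}$. We show that, for generic weight distributions and as $d$ grows, the threshold is $(1+o(1))\sqrt{2/n!}\;d^{(n-2)(n+1)/4}$, which is the value given by counting parameters. For four nodes this replaces $d+1$ by about $d^{5/2}/\sqrt{12}$. Below the threshold, whatever the community sizes, almost every model is identified among all models with no more communities. Above it, almost no model is even locally identified. The positive result extends to arbitrary weights: if $d$ conditional moments are generic, the entire conditional distributions are nonparametrically identified. Under the same conditions a minimum-distance estimator is asymptotically normal as the number of networks grows.

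**Keywords:** generic identification, latent heterogeneity, stochastic block model, weighted network

## 1 Introduction

Data on pairwise interactions often come as a large collection of small networks. No agent is then observed often enough to be classified, and whatever can be learned about unobserved heterogeneity must come from the distribution of a network of fixed size. This paper determines how much heterogeneity that distribution can generically reveal when the edge weights take many values.

We work with the weighted version of the stochastic block model of Holland, Laskey and Leinhardt (1983). Its unknowns are the number of communities $r$, their sizes, and a weight distribution for each pair of communities.

Suppose for the moment that weights take $d+1$ values. Allman, Matias and Rhodes (2011, Theorem 14) identify the model from nine nodes under a condition that requires $r(r+1)/2\le d+1$. They remark that this is probably far from optimal, and they raise the question of the minimal network size. Becker and Holzmann (2018) give another rank condition, aimed at small supports. The closest result to ours is that of Jochmans (2024, Propositions 1 and 2). He assumes that the distributions of weights along a path of length $q$ are linearly independent across starting communities, and he uses at least $2q+2$ nodes. With $n$ nodes this allows at most $(d+1)^{\lfloor n/2\rfloor-1}$ communities.

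Other results let the network grow with $r$. For binary edges, about $2r$ nodes suffice when expected degrees are distinct (Celisse, Daudin and Pierre 2012; Grzesik, Král' and Pikhurko 2023). The latter paper also shows that $4r^2-r$ nodes suffice for any $r\ge2$ distinct communities.

We keep $n\ge4$ fixed and show that the relevant number of communities is

$$r_n(d):=\sqrt{2/n!}\;\,d^{(n-2)(n+1)/4}.$$

Fix $0<\varepsilon<1$ and let $d$ be large. Our main result, Proposition 2, covers $r\le(1-\varepsilon)r_n(d)$. For every vector of community sizes and almost all weight distributions, the model is identified among all models with at most $r$ communities. Proposition 3 shows that identification fails almost everywhere when $r\ge(1+\varepsilon)r_n(d)$. So the optimal exponent is quadratic in $n$, where the earlier one is linear, and the constant is exact as well. The positive result does not need finite support. It restricts $d$ conditional moments and leaves the weight distributions otherwise free.

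The result has three limitations. It is asymptotic in $d$, and says nothing about binary edges. It is generic, and the exceptional set is not given explicitly, so it does not replace the checkable condition of Jochmans (2024) at a given parameter value. Some exceptional set is unavoidable, since affiliation models need at least $r$ nodes (Allman, Matias and Rhodes 2011, Proposition 9). Finally, our estimator solves a non-convex problem, for which we claim no fast algorithm.

Near the threshold, path distributions are necessarily linearly dependent, and nearly all moments of the complete graph have to be used. Most of our work goes into showing that the Jacobian of these moments has full column rank. As is common for secant varieties (see, e.g., Draisma 2008), we do so by specializing the parameters. The difficulty here is that each parameter is shared by many mixture components. We build a point at which a small set of communities encodes all other pairs of communities, and we pack the resulting derivatives with the stationarity lemma of Blomenhofer and Casarotti (2023). A bounded number of extra moments then turns local into global identification. This last step is similar in spirit to results of Casarotti and Mella (2019) and Massarenti and Mella (2022) for secant varieties, although the argument is different.

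Section 2 introduces the model. Section 3 contains the identification results and their converse. Section 4 deals with estimation. The rank calculation is in the Appendix.

## 2 Stochastic block model

Write $[k]=\{1,\dots,k\}$. There are $n$ nodes, with $n\ge4$ unless stated otherwise. Let $E$ be the set of the $N=n(n-1)/2$ unordered pairs of nodes, which we call edges, and let $E'=E\setminus\{12\}$.

The latent communities $Z_1,\dots,Z_n$ are independent, with $\mathbb P(Z_i=z)=p_z>0$ for $z\in[r]$. Given these, the weights $X_{ij}\in\mathcal X\subseteq\mathbb R$ are independent, and $X_{ij}$ has distribution $P_{Z_iZ_j}=P_{Z_jZ_i}$. A missing link is recorded as a zero weight. Models that differ only in the labels of their communities are regarded as equal.

Let $\mathcal S_r$ be the space of complex symmetric $r\times r$ matrices. For a bounded measurable function $\varphi$ put

$$H_\varphi(z,z'):=\int\varphi\,dP_{zz'},\qquad B_\varphi:=\Lambda H_\varphi\Lambda,\qquad \Lambda:=\operatorname{diag}\big(p_z^{1/(n-1)}\big).$$

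Define a multilinear form on $\mathcal S_r^E$ by

$$t(Y_e:e\in E):=\sum_{z_1,\dots,z_n\in[r]}\ \prod_{ij\in E}Y_{ij}(z_i,z_j).$$

Every node lies on $n-1$ edges. Hence, for any bounded functions $\varphi_e$,

$$\mathbb E\prod_{e\in E}\varphi_e(X_e)=t(B_{\varphi_e}:e\in E).\tag{1}$$

Throughout, $\varphi_1,\dots,\varphi_d$ are given functions with values in $[0,1]$. In the leading case $\mathcal X=\{0,\dots,d\}$, the function $\varphi_a$ is the indicator of $a$, and the matrices $H_{\varphi_a}$ contain all the conditional probabilities.

A property holds *generically* if it holds outside the zero set of a nonzero polynomial. The real points of such a zero set have Lebesgue measure zero.

We will twice use the following observation:

$$\text{a permutation of the nodes other than the identity moves at least four edges.}\tag{2}$$

Indeed, if it sends $i$ to $j\neq i$, it moves the $2(n-2)$ edges that join $i$ or $j$ to a third node.

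## 3 Identification

For a tuple $B=(B_1,\dots,B_d)\in\mathcal S_r^d$ we call the indices $1,\dots,d$ colours. Let $T(B)$ be the vector with entries

$$T(B)_F:=t(B_{F(e)}:e\in E),$$

one for each colouring $F:E\to[d]$. We use the same symbol $T$ for all $d$ and $r$. By Eq. (1), $T(B_{\varphi_1},\dots,B_{\varphi_d})$ is observable.

The differential $\partial T_B(\dot B)_F$ is a sum of $N$ terms. In the term for $e$, the matrix on that edge is replaced by $\dot B_{F(e)}$, and we say that $e$ is differentiated. For $\mu:E'\to[d]$ let $M^B_\mu(Y)$ be the value of $t$ with $Y$ on edge $12$ and $B_{\mu(f)}$ on each $f\in E'$. After renumbering the nodes, every term of the differential has the form $M_\mu^B(\dot B_a)$. We call $B$ *regular* if $\partial T_B$ is injective.

**Lemma 1.** *Let $B$ be regular.*

*(i) If $Y\in\mathcal S_r$ and $M^B_\mu(Y)=0$ for all $\mu$, then $Y=0$.*

*(ii) Any tuple obtained by appending matrices to $B$ is regular.*

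*Proof.* In (i), the tuple $(Y,0,\dots,0)$ lies in the kernel of $\partial T_B$. For (ii), take a kernel vector of the longer tuple. Colourings that use only the original colours show that its original components vanish. Colourings with a single appended colour, placed on edge $12$, then show by (i) that the other components vanish. □

Call a linear bijection $L$ of $\mathcal S_r$ a *symmetry* if $t(LY_e:e\in E)=t(Y_e:e\in E)$ for all arguments. Call $B$ *rigid* if it is regular and every $B'\in\mathcal S_r^d$ with $T(B')=T(B)$ equals $(LB_1,\dots,LB_d)$ for some symmetry $L$.

**Assumption 1.** *The tuple $(B_{\varphi_1},\dots,B_{\varphi_d})$ is rigid.*

This is a high-level condition. We first show that it delivers identification, and then that it holds generically in essentially the widest possible range.

**Proposition 1.** *Let a model with $r$ communities satisfy Assumption 1. Then no other model with at most $r$ communities generates the same distribution on $n$ nodes.*

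*Proof.* Mark the competing model with primes. Pad its $r'\le r$ communities with empty ones, so that its matrices $B'_\varphi$ lie in $\mathcal S_r$. By Eq. (1) and rigidity, there is a symmetry $L$ with $B'_{\varphi_a}=LB_{\varphi_a}$ for all $a$. For any bounded $\varphi$ and any $\mu$,

$$M_\mu^B(L^{-1}B'_\varphi)=M_\mu^{B'}(B'_\varphi)=M_\mu^B(B_\varphi).$$

Lemma 1(i) gives $B'_\varphi=LB_\varphi$. Taking $\varphi=1$ shows that $L(\lambda\lambda^\top)=\lambda'\lambda'^\top$, where $\lambda$ and $\lambda'$ are the diagonals of $\Lambda$ and $\Lambda'$.

Because $L$ preserves $t$ on all of $\mathcal S_r$, we may now place arbitrary matrices on the edges. This lets us finish with the stars and paths that Jochmans (2024) uses when $q=1$.

Put $\Lambda H_1\Lambda$ on edge $12$, $\Lambda H_2\Lambda$ on edge $13$, and $\lambda\lambda^\top$ elsewhere. The result is the bilinear form $\sum_zp_z(H_1p)_z(H_2p)_z$. It has rank $r$, because $H\mapsto Hp$ maps $\mathcal S_r$ onto $\mathbb C^r$. The corresponding form with $\lambda'\lambda'^\top$ on the other edges is a sum, over the community $z$ of node 1, of forms of rank at most one. Each carries the factor $(\lambda'_z)^{n-3}$, so this form has rank at most $r'$. As $L$ carries one form to the other, $r'=r$.

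Define $\tilde L(H):=\Lambda'^{-1}L(\Lambda H\Lambda)\Lambda'^{-1}$. This bijection fixes the matrix of ones and sends $H_\varphi$ to $H'_\varphi$. The maps $H\mapsto Hp$ and $H\mapsto\tilde L(H)p'$ are onto, and the kernel of each is the null space of the bilinear form above. Hence $\tilde L(H)p'=RHp$ for an invertible matrix $R$. Stars with two and three edges give, for all $u,v,w\in\mathbb C^r$,

$$\sum_zp_zu_zv_z=\sum_zp'_z(Ru)_z(Rv)_z,\qquad \sum_zp_zu_zv_zw_z=\sum_zp'_z(Ru)_z(Rv)_z(Rw)_z.$$

Apply the first identity to the coordinatewise product $uv$ and to $w$, and compare with the second. This yields $R(uv)=(Ru)(Rv)$. So $R$ is an algebra automorphism of $\mathbb C^r$, that is, a permutation. After relabelling, $R$ is the identity and $p'=p$.

With $D:=\operatorname{diag}(p)$, the path with three edges now gives $u^\top DHDv=u^\top D\tilde L(H)Dv$ for all $u,v,H$. Thus $\tilde L$ is the identity, and $H'_\varphi=H_\varphi$ for every bounded $\varphi$. □

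In particular, $r$ is identified within the class of all models that satisfy Assumption 1. Given two such models, apply the proposition to the one with more communities.

The next lemma shows that $N$ extra colours turn a rank condition into generic rigidity.

**Lemma 2.** *If $\mathcal S_r^{d-N}$ contains a regular tuple, then a generic tuple in $\mathcal S_r^d$ is rigid.*

*Proof.* Write a tuple as $(B,Y)$, with $B\in\mathcal S_r^{d-N}$ and $Y=(Y_e)_{e\in E}$. The non-regular $B$ form a proper subvariety. The closure of its image under $T$ has dimension less than $\dim\mathcal S_r^{d-N}$, which is the dimension of the whole image. So, for generic $B$, every $B'$ with $T(B')=T(B)$ is regular. These $B'$ are then isolated points of an algebraic set, and are finite in number. Fix such a $B$. By Lemma 1(ii), $(B,Y)$ is regular for all $Y$.

For each of these $B'$, consider the subspace of matrices $U\in\mathcal S_r$ for which the system

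$$M^{B'}_\mu(U')=M^B_\mu(U)\quad\text{for all }\mu$$

has a solution $U'\in\mathcal S_r$. By Lemma 1(i), applied to $B'$ and to $B$, the solution is unique and defines an injective linear map $L_{B'}$ on that subspace. Since $T(B')=T(B)$, we have $L_{B'}B_a=B'_a$ for all $a$.

Suppose that $T(B',Y')=T(B,Y)$. Then $B'$ is one of the finitely many tuples above. Colourings with one extra colour show that each $Y_e$ is in the domain of $L_{B'}$ and that $Y'_e=L_{B'}Y_e$. The colouring that gives each edge its own extra colour shows that

$$t(L_{B'}Y_e:e\in E)=t(Y_e:e\in E).$$

Unless $L_{B'}$ is defined everywhere and is a symmetry, these conditions confine $Y$ to a proper subvariety. Hence $(B,Y)$ is rigid for generic $Y$.

By Chevalley's theorem the set of non-rigid tuples is constructible. We have shown that it contains no nonempty Zariski-open set, so it lies in a proper subvariety. □

Let $d^*(r)$ be the least $d$ for which $\mathcal S_r^d$ contains a regular tuple, and put

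$$\kappa(r):=(n!\,r^2/2)^{1/(N-1)}.$$

Since $(N-1)/2=(n-2)(n+1)/4$, the function $\kappa$ is the inverse of $r_n$. The following lemma is proved in the Appendix.

**Lemma 3.** *For fixed $n\ge4$, $d^*(r)$ is finite for every $r$, and $\limsup_{r\to\infty}d^*(r)/\kappa(r)\le1$.*

We can now state our main result.

**Proposition 2.** *Fix $n\ge4$ and $0<\varepsilon<1$. There is a $d_0=d_0(n,\varepsilon)$ such that, whenever*

$$d\ge d_0\qquad\text{and}\qquad r\le(1-\varepsilon)\,r_n(d),$$

*there is a nonzero polynomial $\Delta$ on $\mathcal S_r^d$ with the following property. If a model with $r$ communities has $\Delta(B_{\varphi_1},\dots,B_{\varphi_d})\ne0$, then it satisfies Assumption 1. Its number of communities, its probabilities $p_z$ and its distributions $P_{zz'}$ are then nonparametrically identified from $n$ nodes, among all models with at most $r$ communities. For every $p$, the condition holds for Lebesgue-almost all $(H_{\varphi_1},\dots,H_{\varphi_d})$.*

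*Proof.* By Lemma 3, for each $\delta>0$ there is a constant $C_\delta$ with $d^*(r)\le(1+\delta)\kappa(r)+C_\delta$ for all $r$. In the stated range, $\kappa(r)\le(1-\varepsilon)^{2/(N-1)}d$. Taking $\delta$ small and $d$ large gives $d^*(r)\le d-N$. Lemmas 1(ii) and 2 then provide $\Delta$, and Proposition 1 gives identification. The last claim holds because, for fixed $p$, the map $H\mapsto\Lambda H\Lambda$ is a linear bijection. □

Neither the bound on $r$ nor the requirement $n\ge4$ can be relaxed.

**Proposition 3.** *Let $\mathcal X=\{0,\dots,d\}$.*

*(i) Fix $n\ge4$ and $\varepsilon>0$. If $d$ is large enough and $r\ge(1+\varepsilon)r_n(d)$, then for every $p$ and almost all $(P_{zz'})$ the model is not locally identified from $n$ nodes.*

*(ii) If $r\ge2$ and all the $P_{zz'}$ have full support, then $p$ is not locally identified from three nodes.*

*Proof.* (i) The distribution of the network is determined by the probabilities of the isomorphism classes of weighted graphs. By Burnside's lemma and (2), there are at most $(d+1)^N/n!+(d+1)^{N-2}$ classes. For fixed $p$ there are $dr(r+1)/2\ge(1+\varepsilon)^2d^N/n!$ parameters, which is a larger number when $d$ is large. The map from parameters to probabilities is polynomial, so its rank is constant on an open set of full measure. On that set its level sets are manifolds of positive dimension.

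(ii) Let $H_x$ be the matrix of conditional probabilities of weight $x$. The distribution on three nodes consists of the numbers $\operatorname{tr}(H_xDH_{x'}DH_{x''}D)$. For a probability vector $p'$ near $p$, choose an orthogonal matrix $O$ near the identity with $O\sqrt p=\sqrt{p'}$. Put $D'=\operatorname{diag}(p')$ and $R=D'^{-1/2}OD^{1/2}$. Then $R\mathbf 1=\mathbf 1$ and $R^\top D'R=D$. The matrices $RH_xR^\top$ are symmetric, have positive entries, and sum to $\mathbf 1\mathbf 1^\top$. Together with $p'$ they define a model with the same traces. □

The distribution of a smaller network is a marginal of that of a larger one. So the two propositions give the exact minimal network size, apart from narrow windows of $r$.

**Corollary 1.** *Let $\mathcal X=\{0,\dots,d\}$, fix $n\ge 5$ and $0<\varepsilon<1$, and let $d$ be large. For any $p$, consider the least number of nodes from which almost every model with $r$ communities is identified among models with at most $r$ communities. This number is $4$ if $2\le r\le(1-\varepsilon)r_4(d)$. It is $n$ if $(1+\varepsilon)r_{n-1}(d)\le r\le(1-\varepsilon)r_n(d)$.*

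Table 1 compares the threshold with the largest $r$ that the path condition of Jochmans (2024) could allow.

Table 1: Number of communities when weights take $d+1$ values

| Nodes | Upper limit under the path condition | Generic threshold as $d\to\infty$ |
|---|---|---|
| 4 | $d+1$ | $d^{5/2}/\sqrt{12}$ |
| 5 | $d+1$ | $d^{9/2}/\sqrt{60}$ |
| 6 | $(d+1)^2$ | $d^{7}/\sqrt{360}$ |
| 7 | $(d+1)^2$ | $d^{10}/\sqrt{2520}$ |

## 4 Estimation

Suppose that we observe $m$ independent networks of size $n$, with weights $X_{e;i}$ for $i\in[m]$. Set $\varphi_0=1$. Let $W_i$ have entries $\prod_{e}\varphi_{F(e)}(X_{e;i})$ for $F:E\to\{0,\dots,d\}$, and let $\hat\tau$ be the sample mean of the $W_i$.

Let $\theta$ collect $p_1,\dots,p_{r-1}$ and the distinct entries of $H_{\varphi_1},\dots,H_{\varphi_d}$. Then $\mathbb EW_i=\tau(\theta)$ for a polynomial map $\tau$, whose Jacobian at the true value we denote by $J$. Let $\Theta_r$ be the compact set on which $p$ lies in the closed simplex and the matrix entries lie in $[-1,2]$.

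We take $\hat r$ to be the least $r'$ for which

$$\min_{\vartheta\in\Theta_{r'}}\|\hat\tau-\tau(\vartheta)\|\le m^{-1/3},$$

with $\hat r=1$ if there is none. We take $\hat\theta$ to be a minimizer over $\Theta_{\hat r}$.

Other features of the weight distributions are estimated by least squares. Let $\varphi(X_{12})$ have finite variance, and let $h$ list the distinct entries of $H_\varphi$. Let $W_i^\varphi$ have entries $\varphi(X_{12;i})\prod_{f\in E'}\varphi_{\mu(f)}(X_{f;i})$ for $\mu:E'\to[d]$. Its mean has entries $M^B_\mu(B_\varphi)$, and so can be written as $K(\theta)h$ for a matrix $K(\theta)$ that is polynomial in $\theta$. Put

$$\hat h:=K(\hat\theta)^+\,\frac1m\sum_{i=1}^mW_i^\varphi,$$

where $+$ denotes the Moore–Penrose inverse. Let $G$ be the Jacobian of $\vartheta\mapsto K(\vartheta)h$ at $\theta$.

**Proposition 4.** *Let Assumption 1 hold, and let $m\to\infty$ with $n$ and the model fixed. Then $\mathbb P(\hat r=r)\to1$. After relabelling, $\sqrt m(\hat\theta-\theta,\hat h-h)$ converges in distribution to a centred normal vector. Its covariance is that of $(\omega_i,\omega_i^\varphi)$, where*

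$$\omega_i:=J^+\big(W_i-\tau(\theta)\big),\qquad \omega_i^\varphi:=K(\theta)^+\big(W_i^\varphi-K(\theta)h-G\omega_i\big).$$

Indicator functions $\varphi$ give the conditional distribution functions at any chosen point. By Proposition 2, the result applies generically for $r\le(1-\varepsilon)r_n(d)$ and large $d$.

## Appendix

### Proof of Lemma 3

We single out a small set $A$ of communities, called anchors. The main construction uses about $\kappa(r)$ colours to deal with all matrix entries that involve no anchor. The remaining entries are handled with comparatively few additional colours. Constants in the order notation may depend on $n$, and in the final count also on the fixed integer $k$.

**Subspaces in general position.** The following is a version of the stationarity lemma of Blomenhofer and Casarotti (2023, Lemma 3.2 and Theorem 3.4), who trace the idea to Ådlandsvik and to Nenashev. We include the argument in the form that we need.

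**Lemma A.1.** *Let a group act linearly on finite-dimensional complex vector spaces $\Xi$ and $\mathcal W$, and irreducibly on $\mathcal W$. Let $\Phi_\xi:\mathbb C^\nu\to\mathcal W$ be linear maps that depend polynomially on $\xi\in\Xi$ and are injective for some $\xi$. Suppose that their images satisfy $U_{g\xi}=gU_\xi$ for every group element $g$. If $(s+\nu)\nu\le\dim\mathcal W$, then $U_{\xi_1}+\dots+U_{\xi_s}$ has dimension $s\nu$ for generic $\xi_1,\dots,\xi_s$.*

*Proof.* Write $S(\boldsymbol\xi)$ for the sum of the spaces indexed by a tuple $\boldsymbol\xi$. Let $\sigma_j$ be its largest dimension over $j$-tuples. Call a tuple general if all its subtuples attain these maxima. General tuples of a given length form a nonempty, invariant, Zariski-open set. In a general tuple, one space meets the sum of $j$ others in dimension $a_j=\nu+\sigma_j-\sigma_{j+1}$. This is nondecreasing in $j$ and at most $\nu$.

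Suppose that $\sigma_s<s\nu$. Then $a_{s-1}\ge1$, so $a_j=a_{j+1}\ge1$ for some $j\le s+\nu-2$. Let $(\xi_0,\boldsymbol\xi,\boldsymbol\xi')$ be general, with $\boldsymbol\xi$ and $\boldsymbol\xi'$ of length $j$. Adding one space to a sum of $j$, and then removing another, leaves the intersection with $U_{\xi_0}$ unchanged. Doing this $j$ times gives

$$U_{\xi_0}\cap S(\boldsymbol\xi)=U_{\xi_0}\cap S(\boldsymbol\xi')\neq0.$$

The subspace $S(\boldsymbol\xi)$ is proper, so by irreducibility finitely many translates $g_iS(\boldsymbol\xi)$ have zero intersection. For each $i$, the pairs $(\xi_0,\boldsymbol\xi')$ that make $(\xi_0,g_i\boldsymbol\xi,\boldsymbol\xi')$ general form a nonempty open set. Choose a pair in all of these sets. Then the nonzero space $U_{\xi_0}\cap S(\boldsymbol\xi')$ lies in every $g_iS(\boldsymbol\xi)$, a contradiction. □

We use two consequences.

**(G1)** *If $(r+\nu)\nu\le\binom{\nu+n-2}{n-1}$, then for at most $r$ generic vectors $\xi_z\in\mathbb C^\nu$ the map $(\xi_z)\mapsto\sum_z\xi_z^{\otimes(n-1)}$ has an injective differential. Moreover, the tensors $\xi_z^{\otimes(n-2)}$ are linearly independent.*

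For the first claim, let $GL_\nu$ act on symmetric tensors and let $\Phi_\xi$ be the differential of $\xi\mapsto\xi^{\otimes(n-1)}$. For the second, a relation $\sum_z c_z\xi_z^{\otimes(n-2)}=0$ would give the kernel vector $\dot\xi_z=c_zv$, for any $v$.

Next, an *$e$-slab* is a subspace of $(\mathbb C^k)^{\otimes E}$ formed by taking all of $\mathbb C^k$ in position $e$ and one fixed vector in each other position.

**(G2)** *Let $k\ge N$ and $s:=\lfloor k^{N-1}/N\rfloor-Nk$. A collection with at most $s$ $e$-slabs for each $e$ is in direct sum when its fixed vectors are jointly generic.*

Here $GL_k^E$ acts irreducibly. Take $U_\xi$ to be a sum of $N$ slabs, one for each $e$, so that $\nu=Nk$. To see that this sum can be direct, number the edges and let all fixed vectors of the $e$-slab equal the $e$th basis vector.

**A crude bound.**

**Lemma A.2.** $d^*(r)\le r(r+1)/2$.

*Proof.* Let $B$ consist of the basis matrices $I_{zz'}$, which have ones at $(z,z')$ and $(z',z)$ and zeros elsewhere. A kernel vector defines a linear map $\dot L$ on $\mathcal S_r$ that sends each basis matrix to its perturbation. By multilinearity, for any matrices on the edges, the $N$ values of $t$ obtained by applying $\dot L$ on one edge sum to zero.

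Place $Y$ on edge $12$, $I_{zz'}$ on the edges $2j$ for $j\ge3$, and $I_{zz}$ on all other edges. Whichever edge is differentiated, the remaining ones force node 2 into community $z'$ and all other nodes into community $z$. With $c_{zz'}:=(\dot LI_{zz'})(z,z')$ we obtain

$$(\dot LY)(z,z')+Y(z,z')\Big[(n-2)c_{zz'}+\tbinom{n-1}{2}c_{zz}\Big]=0.$$

Taking $z'=z$ and $Y=I_{zz}$ gives $c_{zz}=0$. Taking $Y=I_{zz'}$ then gives $c_{zz'}=0$. Hence $\dot L=0$. □

**Selecting tuples of anchors.**

**Lemma A.3.** *On a set $A$ of size $\rho$ there is a family of $O(\rho^{2/(n-2)})$ symmetric matrices with the following property. The indicator of any point of $A^{n-1}$ equals $\prod_{2\le i<j\le n}C_{ij}(u_i,u_j)$ for some members $C_{ij}$ of the family.*

*Proof.* Let $Q$ be a connected graph on $\{2,\dots,n\}$ that has $n-1$ edges and contains a triangle. Numbers placed on its vertices are determined by their sums along its edges.

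Let $b=\lceil\rho^{1/(n-1)!}\rceil$. Encode each $u\in A$ by digits $u(\sigma)\in[b]$, one for each permutation $\sigma$ of $\{2,\dots,n\}$. A pair $f$ is an edge of $\sigma Q$ for exactly $2(n-1)!/(n-2)$ permutations $\sigma$. For each $f$, and each assignment of values $c_\sigma\in[2b]$ to these permutations, include the matrix

$$C(u,u')=\mathbf 1\{u(\sigma)+u'(\sigma)=c_\sigma\text{ whenever }f\in\sigma Q\}.$$

There are $\binom{n-1}{2}(2b)^{2(n-1)!/(n-2)}=O(\rho^{2/(n-2)})$ such matrices. Given a target point, use on each $f$ the sums that the target produces. The edges of $\sigma Q$ then determine digit $\sigma$ of every coordinate. □

**The main construction.** Let $k$ be large and let $s$ be as in (G2). Let $w$ be the largest integer with

$$\binom w2\le s\,\frac{k(k-1)\cdots(k-N+2)}{2(n-2)!}.\tag{A.1}$$

Since $2N(n-2)!=n!$, we have $w^2\sim2k^{2(N-1)}/n!$ as $k\to\infty$. Thus $\kappa(w)\sim k^2$, and $w\le k^{N-1}$ for large $k$. For an integer $\ell\ge1$ put

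$$d_1:=\ell^4k(k+2N-2),\qquad \rho:=(n-2)\Big[\tbinom w2+2w\Big]\ell^{2(n-3)}.$$

**Lemma A.4.** *Let $\rho<r\le w\ell^{2(N-1)}$, and let $A\subset[r]$ have $\rho$ elements. For some $B\in\mathcal S_r^{d_1}$, and hence for generic $B$, the map $\partial T_B$ is injective on tuples supported on $A^c\times A^c$.*

*Proof.* Define a set of *codes* $\mathcal C=[\ell]^4$ and a set of *tags* $\mathcal H=[k]\sqcup(\{1,2\}\times E')$. Put

$$V_0=\mathbb C^{\mathcal H}\otimes\mathbb C^k,\qquad V=\mathbb C^{\mathcal C}\otimes V_0,$$

and write $\mathbf e$ for standard basis vectors. As $\dim V=d_1$, a tuple $B$ is one symmetric matrix with entries in $V$, and $T(B)=\sum_{z_1,\dots,z_n}\bigotimes_{ij\in E}B(z_i,z_j)$. A permutation $g$ of the nodes acts on $V^{\otimes E}$ by moving the factor in position $f$ to position $gf$.

*Gadgets.* The communities outside $A$ will be divided into $w$ groups. Since $w\le k^{N-1}$, we can identify the groups with distinct maps $y:E'\to[k]$. We order them arbitrarily. A gadget $\gamma$ consists of two groups $y_1(\gamma)$ and $y_2(\gamma)$, a map $\eta_\gamma:E'\to\mathcal H$, and vectors $v_{\gamma,f}\in\mathbb C^k$ for $f\in E'$. Write $\psi_{\gamma,f}=\mathbf e_{\eta_\gamma(f)}\otimes v_{\gamma,f}$. There are two kinds.

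- For each group $y$ and each $c\in\{1,2\}$ there is a *within-gadget*. It has $y_1=y_2=y$, $\eta_\gamma(f)=(c,f)$ and $v_{\gamma,f}=\mathbf e_{y(f)}$.
- For each pair of groups $y<y'$ there is a *between-gadget*. It has $(y_1,y_2)=(y,y')$ and generic vectors $v_{\gamma,f}$. Its map $\eta_\gamma$ is chosen as follows.

The $2(n-2)!$ permutations that preserve edge $12$ act on the injective maps $E'\to[k]$. Choose one representative from each orbit. Assign representatives to the between-gadgets, using each at most $s$ times. This is possible by (A.1).

*Communities.* An anchor is a tuple $(\gamma,j,u^1,u^2)$. Here $j\in\{3,\dots,n\}$ is its role, and $u^1,u^2\in[\ell]^{n-3}$ have one coordinate for each other role. There are $\rho$ anchors, and we identify them with $A$.

The other communities are called ordinary. They receive distinct labels $(y,x)$, where $y$ is a group and $x=(\alpha_j,\zeta_j)_{3\le j\le n}$. Here $\alpha_j\in\mathcal C$, and $\zeta_j\in[\ell]^{n-3}$ is again indexed by the roles other than $j$. The number of available labels is $w\ell^{(n+1)(n-2)}=w\ell^{2(N-1)}$, which is enough.

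*The matrix.* For roles $i<j$ in the first line, and any role $j$ in the second, set

$$B\big((\gamma,i,u_i^1,u_i^2),(\gamma,j,u_j^1,u_j^2)\big)=\mathbf e_{(u_i^1(j),\,u_i^2(j),\,u_j^1(i),\,u_j^2(i))}\otimes\psi_{\gamma,ij},$$

$$B\big((y,x),(\gamma,j,u^1,u^2)\big)=\sum_{h=1}^2\mathbf 1\{y=y_h(\gamma),\ \zeta_j=u^h\}\;\mathbf e_{\alpha_j}\otimes\psi_{\gamma,hj}.$$

Extend $B$ symmetrically and set all other entries to zero. For labels $x,x'$ define $\beta(x,x'):E'\to\mathcal C$ by

$$\beta_{1j}=\alpha_j,\qquad\beta_{2j}=\alpha'_j,\qquad\beta_{ij}=\big(\zeta_i(j),\zeta'_i(j),\zeta_j(i),\zeta'_j(i)\big)\quad(3\le i<j).$$

The map $(x,x')\mapsto\beta(x,x')$ is injective.

Let $\dot B$ be a kernel vector supported on ordinary pairs. In a nonzero term of $\partial T_B(\dot B)$, both ends of the differentiated edge are ordinary. Since $B$ vanishes on ordinary pairs, the other $n-2$ nodes are anchors. These are pairwise joined by nonzero entries, so they belong to one gadget and have distinct roles. Therefore

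$$0=\partial T_B(\dot B)=\tfrac12\sum_{g}g\Psi,\tag{A.2}$$

where $\Psi$ is the sum of the terms in which edge $12$ is differentiated and each node $j\ge3$ has role $j$. The tensor $\Psi$ is invariant under the transposition $(1\,2)$.

*Pairs in the same group.* Fix ordinary communities $z=(y,x)$ and $z'=(y,x')$, possibly equal, and a basis vector $a$ of $V$. Choose $c$ such that the tag of $a$ is not of the form $(c,\cdot)$. Let $F$ be the basis tensor with $a$ on edge $12$ and

$$\mathbf e_{\beta_f(x,x')}\otimes\mathbf e_{(c,f)}\otimes\mathbf e_{y(f)}$$

on each $f\in E'$.

Consider a basis tensor that occurs in $\Psi$. If one of its tags on $E'$ has the form $(c,\cdot)$, then all of them do, and the tag on edge $1j$ is $(c,1j)$ or $(c,2j)$. So $F$ can occur in $g\Psi$ only if $g$ preserves edge $12$ and fixes $3,\dots,n$. By (A.2), the coefficient of $F$ in $\Psi$ is zero.

In that coefficient, the tags and the vectors $\mathbf e_{y(f)}$ select the within-gadget $(y,c)$. They also select $h=1$ at node 1 and $h=2$ at node 2. The codes then force these nodes into communities $z$ and $z'$, and determine the anchors. So the coefficient is $\dot B_a(z,z')$. Hence $\dot B$ vanishes on all pairs from the same group.

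*Pairs in different groups.* For $y<y'$, only the anchors of the between-gadget $\gamma$ of this pair are joined to both groups. Eq. (A.2) thus becomes $\sum_g\sum_\gamma g\Psi_\gamma=0$, where $\gamma$ runs over between-gadgets and

$$\Psi_\gamma=\sum_{x,x'}\dot B\big((y,x),(y',x')\big)\otimes\bigotimes_{f\in E'}\big(\mathbf e_{\beta_f(x,x')}\otimes\psi_{\gamma,f}\big).$$

Let $U_\gamma=V_0\otimes\bigotimes_{f\in E'}\psi_{\gamma,f}$. Then $g\Psi_\gamma$ lies in $(\mathbb C^{\mathcal C})^{\otimes E}\otimes gU_\gamma$. It suffices to show that the spaces $gU_\gamma$, indexed by $(g,\gamma)$, are in direct sum. In that case every $\Psi_\gamma$ is zero, and the injectivity of $\beta$ gives $\dot B=0$.

Decompose $V_0^{\otimes E}$ into copies of $(\mathbb C^k)^{\otimes E}$, one for each tag assignment $\eta:E\to\mathcal H$. Each $gU_\gamma$ is the direct sum of its components in these copies. Its component at $\eta$ is nonzero exactly when

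$$\eta(gf)=\eta_\gamma(f)\quad\text{for all }f\in E',\tag{A.3}$$

and it is then a $g(12)$-slab with fixed vectors $v_{\gamma,f}$. Fix $\eta$.

First, each $\gamma$ satisfies (A.3) with at most one $g$. Suppose that $g$ and $g'$ both do, and put $e=g(12)$ and $\pi=g'g^{-1}$. Then $\eta$ is injective on $E\setminus\{e\}$, and $\eta(\pi f)=\eta(f)$ for $f\ne e$. So $\pi$ moves no edges other than $e$ and $\pi^{-1}e$. By (2), it is the identity.

Second, for each $e$, at most $s$ pairs $(g,\gamma)$ with $g(12)=e$ satisfy (A.3). Indeed, for such $g$ the maps $f\mapsto\eta(gf)$ on $E'$ form a single orbit, so all these gadgets share one representative.

The components at $\eta$ therefore include at most $s$ $e$-slabs for each $e$, and no vector $v_{\gamma,f}$ is used twice. By (G2) they are in direct sum for generic vectors. There are finitely many $\eta$, so one choice of vectors serves for all. □

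**Entries that involve an anchor.**

**Lemma A.5.** *In the setting of Lemma A.4, suppose that $\nu:=d_1\rho$ satisfies the inequality in (G1). Then*

$$d^*(r)\le d_1+d^*(\rho)+O(\rho^{2/(n-2)}).$$

*Proof.* Choose $B\in\mathcal S_r^{d_1}$ generically. Then the conclusion of Lemma A.4 holds, and (G1) applies to the vectors

$$\xi_z=(B_a(z,u))_{a\in[d_1],\,u\in A},\qquad z\notin A.$$

Call the colours of $B$ old. Append a tuple $C$ of matrices supported on $A\times A$, and call its colours new. It consists of a regular tuple of length $d^*(\rho)$ for the communities in $A$, followed by the family of Lemma A.3. By Lemma 1(ii), $C$ is regular as a tuple on $A$. Let $(\dot B,\dot C)$ lie in the kernel of $\partial T_{(B,C)}$. We show in three steps that it is zero.

First, use colourings with at most one old edge. Every node has at least three edges, so in each term it has a new edge that is not differentiated. Hence all nodes lie in $A$, and the equations are those of the tuples restricted to $A$. Colourings with no old edge give $\dot C=0$ on $A\times A$. Those whose only old edge is $12$ then give $\dot B=0$ on $A\times A$, by Lemma 1(i).

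Second, colour the edges among nodes $2,\dots,n$ so as to select a point of $A^{n-1}$, as in Lemma A.3. Colour the edges at node 1 arbitrarily. Each of the nodes $2,\dots,n$ has at least two new edges, so it lies in $A$ in every term. By the first step, the terms that differentiate an edge among these nodes vanish.

What remains says that the derivative of $\sum_z\bar\xi_z^{\otimes(n-1)}$ is zero, where $\bar\xi_z$ lists the entries $(z,u)$, $u\in A$, of all old and new matrices. For $z\in A$ this vector is not perturbed. For $z\notin A$ it equals $(\xi_z,0)$, and we write its perturbation as $(\dot\xi_z,\chi_z)$. The coordinates with only old colours give $\dot\xi_z=0$, by (G1). The coordinates whose only new colour is the first give

$$\sum_{z\notin A}\chi_z\otimes\xi_z^{\otimes(n-2)}=0,$$

so $\chi_z=0$, again by (G1). Thus $\dot B$ and $\dot C$ are supported on $A^c\times A^c$.

Third, colourings with only old colours give $\dot B=0$, by Lemma A.4. Colourings whose only new edge is $12$ then give $M_\mu^B(\dot C_b)=0$ for all $\mu$ and every new colour $b$. So $(\dot C_b,0,\dots,0)$ lies in the kernel of $\partial T_B$, and Lemma A.4 gives $\dot C_b=0$. □

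**Counting colours.** Finiteness of $d^*(r)$ is Lemma A.2. Given $\delta>0$, fix $k$ so large that $k(k+2N-2)\le(1+\delta)\kappa(w)$. For each $r$, let $\ell$ be the least integer with $r\le w\ell^{2(N-1)}$. As $r\to\infty$ we have $\kappa(w)\ell^4\sim\kappa(r)$, and so

$$d_1\le(1+\delta+o(1))\kappa(r).$$

Further, $\rho$ is of order $\ell^{2(n-3)}$. Hence $\rho=o(r)$ and $\rho^{2/(n-2)}=o(\ell^4)=o(\kappa(r))$.

Finally, $\nu=d_1\rho$ is of order $\ell^{2n-2}$, while $r$ is of order $\ell^{(n+1)(n-2)}$. Since $n\ge4$, we have $r+\nu=o(\nu^{n-2})$, so the inequality in (G1) holds for large $r$.

Lemma A.5 now gives, for all large $r$,

$$\frac{d^*(r)}{\kappa(r)}\le1+2\delta+\frac{\kappa(\rho)}{\kappa(r)}\cdot\frac{d^*(\rho)}{\kappa(\rho)},$$

where $\rho<r$ and $\kappa(\rho)/\kappa(r)\to0$. The last ratio is eventually below $1/2$, so $d^*/\kappa$ is bounded, by induction on $r$. The same inequality then shows that its limit superior is at most $1+2\delta$. As $\delta$ was arbitrary, Lemma 3 follows. □

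### Proof of Proposition 4

To recover $r$, $p$ and $H_{\varphi_1},\dots,H_{\varphi_d}$, the proof of Proposition 1 uses only the moments in $\tau$. It does not require the competing matrices to come from probability distributions. So the equation $\tau(\vartheta)=\tau(\theta)$ has no solution in $\Theta_{r'}$ for $r'<r$, and its solutions in $\Theta_r$ are the relabellings of $\theta$. Compactness and $\|\hat\tau-\tau(\theta)\|=O_p(m^{-1/2})$ give $\mathbb P(\hat r=r)\to1$, and consistency of $\hat\theta$ up to labels.

The map $\tau$ is the composition of $T$ with

$$\theta\mapsto(\lambda\lambda^\top,B_{\varphi_1},\dots,B_{\varphi_d}),$$

which has an injective differential when all $p_z>0$. By Lemma 1(ii), $J$ has full column rank. Since $\theta$ is an interior point, the first-order conditions give

$$\hat\theta-\theta=J^+(\hat\tau-\tau(\theta))+o_p(m^{-1/2}).$$

By Lemma 1(i), $K(\theta)$ has full column rank. With probability approaching one, therefore,

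$$\hat h-h=K(\hat\theta)^+\Big(\frac1m\sum_iW_i^\varphi-K(\hat\theta)h\Big)=\frac1m\sum_i\omega_i^\varphi+o_p(m^{-1/2}).$$

The vectors $(\omega_i,\omega_i^\varphi)$ are independent and identically distributed, with mean zero and finite variance. The central limit theorem completes the proof. □

## References

Allman, E. S., C. Matias, and J. A. Rhodes (2011). Parameter identifiability in a class of random graph mixture models. *Journal of Statistical Planning and Inference 141*, 1719–1736.

Becker, A.-K. and H. Holzmann (2018). Nonparametric identification in the dynamic stochastic block model. arXiv:1811.00934.

Blomenhofer, A. T. and A. Casarotti (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.

Casarotti, A. and M. Mella (2019). From non defectivity to identifiability. arXiv:1911.00780.

Celisse, A., J.-J. Daudin, and L. Pierre (2012). Consistency of maximum-likelihood and variational estimators in the stochastic block model. *Electronic Journal of Statistics 6*, 1847–1899.

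Draisma, J. (2008). A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra 212*, 349–363.

Grzesik, A., D. Král', and O. Pikhurko (2023). Forcing generalized quasirandom graphs efficiently. arXiv:2303.04041.

Holland, P., K. Laskey, and S. Leinhardt (1983). Stochastic blockmodels: First steps. *Social Networks 5*, 109–137.

Jochmans, K. (2024). Nonparametric identification and estimation of stochastic block models from many small networks. *Journal of Econometrics 242*, 105805.

Massarenti, A. and M. Mella (2022). Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.
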